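\documentclass[11pt]{article}
\usepackage[UKenglish]{babel}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\numberwithin{table}{section}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}

\title{Queueing with neighbours:\\ which intervals obey the strong law?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Particles arrive one at a time on a cycle of $M$ sites. Each is placed
uniformly among the sites $i$ for which the interval $\{i-l,\dots,i+r\}$ holds
the fewest particles. Shcherbakov and Volkov proved that the proportions of
particles at the sites converge almost surely when $(l,r)$ is $(0,1)$ or
$(1,1)$. We show that this strong law holds on every cycle if and only if the
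interval is one-sided or symmetric. For any other interval and infinitely many
$M$, the process started from the empty configuration develops, with positive
probability, waves which circle forever and prevent convergence. This happens
for all large $M$, unless $\min(l,r)+1$ is a prime power dividing
$\max(l,r)+1$; in that case we leave undecided $O(\log X)$ values of $M\le X$.
For the interval $\{i-1,\dots,i+2\}$, eleven sites suffice.
\end{abstract}

\paragraph{Keywords} cooperative sequential adsorption, queueing, strong law of
large numbers, travelling waves

\paragraph{AMS subject classification} Primary 60G17, 60K35; Secondary 60J20

\section{Introduction}

Fix integers $l,r\ge0$ and $M\ge l+r+1$, and give each site $i$ of the cycle
$\Z/M\Z$ the neighbourhood
\[
 U_i=\{i-l,\dots,i+r\}.
\]
Write $\xi_i(t)$ for the number of particles at $i$ at time $t\in\Z_+$, and set
\[
 u_i(t)=\sum_{j\in U_i}\xi_j(t),\qquad m(t)=\min_i u_i(t).
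\]
We call $u_i(t)$ the \emph{potential} of $i$. At time $t+1$ one particle is
added, at a site chosen uniformly among those with $u_i(t)=m(t)$. In queueing
terms, $u_i$ is the queue at server $i$ and clients come in batches of $l+r+1$.
One client joins a shortest queue, and the others join the $r$ queues to its
left and the $l$ queues to its right.

This growth process was introduced by \citet{SVa}. They treated
$U_i=\{i,i+1\}$ and $U_i=\{i-1,i,i+1\}$, and in both cases proved a
\emph{strong law}: $\xi(t)/t$ converges almost surely, and the limit has
finitely many possible values. Our aim is to find all the intervals to which
this law extends. We call the interval \emph{one-sided} if $lr=0$,
\emph{symmetric} if $l=r$, and \emph{skew} otherwise. Short arguments give the
strong law in the first two cases. The main result is a counterexample for
every skew interval, on suitable cycles and from the empty configuration.

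The process is the limit as $\beta\to0$ of a cooperative sequential adsorption
model in which site $i$ is chosen with probability proportional to
$\beta^{u_i}$ \citep{SVb}. For $\beta>1$ and symmetric interaction,
localisation was proved in that paper and in greater generality by \citet{CMSV}
and \citet{MS}. The survey of \citet{Sh} describes the repulsive regime as
largely open. We know of no earlier treatment of skew intervals.

Outward spirals are a known obstacle to convergence in related systems. They
occur in fictitious play \citep{Shapley}, and in the attractive model with
$U_i=\{i,i+1\}$ on three sites \citep[Theorem~2]{SVb}. Closest to our mechanism
is the example of \citet{BEK} for the Skorokhod problem in the
three-dimensional orthant; see also \citet[Section~2]{BDH}. There, while one
coordinate is drained, another grows by a larger amount. The gain comes from
off-diagonal weights exceeding the diagonal ones. In our model all weights are
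$0$ or $1$, and the gain has to be collected while a defect travels round the
cycle. Most cycle lengths require several defects, and we must show that they
never collide. We must also produce them from the empty configuration.

\section{Results}

\begin{theorem}\label{thm:conv}
Suppose that the interval is one-sided or symmetric. For every $M\ge l+r+1$ and
every initial configuration, $\xi(t)/t$ converges almost surely, and the limit
takes finitely many values.
\end{theorem}

By reflection, it is enough to consider skew intervals with $l<r$.

\begin{theorem}\label{thm:skew}
Let $1\le l<r$ and $0<\delta<1$. There is $M_0=M_0(l,r,\delta)$ with the
following property. Suppose that
\begin{equation}\label{eq:arith}
 M\text{ has a divisor }M'\ge M_0\text{ such that }l+1\nmid\gcd(r+1,M'),
\end{equation}
and that $\xi(0)=0$. Then, with positive probability,
\begin{equation}\label{eq:osc}
\begin{aligned}
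 \liminf_{t\to\infty}\frac{M\xi_i(t)}{t}&\le\delta, &\qquad
 \limsup_{t\to\infty}\frac{M\xi_i(t)}{t}&\ge r+1-\delta,\\
 \liminf_{t\to\infty}\frac{u_i(t)}{m(t)}&=1, &
 \limsup_{t\to\infty}\frac{u_i(t)}{m(t)}&\ge2-\delta
\end{aligned}
\end{equation}
hold simultaneously for all sites $i$ divisible by $\gcd(l+1,r+1,M')$.
\end{theorem}

Condition \eqref{eq:arith} excludes very few cycles. Suppose that it fails for
some $M\ge M_0$. Then $l+1$ divides $r+1$, and for each prime $p\mid l+1$ the
largest divisor of $M$ coprime to $p$ is less than $M_0$. Two such primes force
$M<M_0^2$. So the theorem covers \emph{all large $M$} unless $l+1$ is a power
of a prime $p$ and divides $r+1$. In that case it misses only numbers $p^jM''$
with $M''<M_0$, of which there are $O(\log X)$ up to $X$. We do not settle
those lengths.

\begin{corollary}
The proportions $\xi(t)/t$ converge almost surely for every $M\ge l+r+1$ if and
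only if $lr(l-r)=0$. This holds whether all initial configurations are allowed
or only the empty one.
\end{corollary}

Theorem~\ref{thm:skew} cannot be strengthened much in two respects. First, from
the empty configuration we always have $\xi_i(t)\le m(t)+1\le(l+r+1)t/M+1$, so
the constant $r+1$ is within a factor $2$ of the largest possible. Secondly,
positive probability cannot in general be replaced by probability one: if $r+1$
divides $M$, convergence has positive probability too (see the Appendix).

For the shortest skew interval the oscillation can be computed exactly.

\begin{theorem}\label{thm:four}
Let $U_i=\{i-1,i,i+1,i+2\}$, let $M=3K+2$ with $K\ge3$, and let $\xi(0)=0$.
Define $\mu>1$ by $\sum_{j=K+2}^{2K}\mu^{-j}=1$. With positive probability,
every site $i$ satisfies
\[
 \limsup_{t\to\infty}\frac{\xi_i(t)}t=\frac{1-\mu^{-K}}{K(1-\mu^{-M})},\qquad
 \liminf_{t\to\infty}\frac{\xi_i(t)}t
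 =\mu^{K-M}\,\frac{1-\mu^{-K}}{K(1-\mu^{-M})}.
\]
\end{theorem}

\begin{table}[htb]
\centering
\caption{The oscillation in Theorem~\ref{thm:four}, to two decimal places}
\smallskip
\begin{tabular}{|c|c|c|c|}
\hline
$M$ & $\mu$ & $\liminf M\xi_i(t)/t$ & $\limsup M\xi_i(t)/t$\\
\hline
11 & 1.13 & 0.56 & 1.54\\
14 & 1.17 & 0.38 & 1.84\\
17 & 1.18 & 0.28 & 2.03\\
\hline
\end{tabular}
\end{table}

Following \citet{SVa}, we observe $v_i=u_i-m$ at the times when $m$ increases.
The steps between two such times form a \emph{round}. A round raises $m$ by
exactly one and gives each site at most one particle. Sites which get one are
\emph{served}. A round which serves the set $I$ acts by
\begin{equation}\label{eq:round}
 v_i\longmapsto v_i+|U_i\cap I|-1 .
\end{equation}
The definition of the process gives the following criterion.
\begin{itemize}
\item[(P)] Suppose that $v=0$ on $I$, that $I$ can be ordered so that no site
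lies in the neighbourhood of a later one, and that the right side of
\eqref{eq:round} is non-negative for all $i$. Then the round serves exactly $I$
with positive probability.
\end{itemize}

Here is the picture behind Theorem~\ref{thm:skew}. Suppose that the served
sites are $r+1$ apart, except for a few long gaps of length $2r+1$. In a short
gap $v$ grows at $l$ sites, and in a long gap it falls at $r-l$ sites. Let $z$
be the left end of a long gap, and suppose that $v$ first reaches zero at
$z+r$. Particles at $z+r$ count towards the potential of $z$, but not
conversely, so $z+r$ displaces $z$. The long gap has then moved one place to
the left. We shall arrange that each passage of a long gap meets larger values
of $v$ than the one before, so that these waves slow down geometrically.

\section{One-sided and symmetric interaction}

\begin{proposition}\label{prop:one}
If $l=0$, then from any given initial configuration the chain $v(t)$ can reach
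only finitely many states.
\end{proposition}

\begin{proof}
We have $u_i-u_{i+1}=\xi_i-\xi_{i+r+1}$. This difference can increase only when
a particle arrives at $i$, which requires $u_i\le u_{i+1}$. So it never exceeds
the larger of $1$ and its initial value. The $M$ differences sum to zero, so
they are also bounded below.
\end{proof}

When $l=r$, call distinct sites $i,j$ adjacent if $j\in U_i$. Let $Z_s$ be the
set where $v=0$ at the start of round $s$. A \emph{$k$-cluster} is a union of
$k$ disjoint non-empty cliques with no edges between them. As in the
localisation proof of \citet{MS}, we use a probability bound which is uniform
in the current state.

\begin{proposition}\label{prop:sym}
If $l=r$, then almost surely $Z_s$ is eventually constant, and is a $k$-cluster
for some $k$.
\end{proposition}

\begin{proof}
The set $I_s$ served in round $s$ is a maximal independent subset of $Z_s$.
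Each such subset has conditional probability at least $M^{-M}$. By
\eqref{eq:round}, $I_s\subseteq Z_{s+1}$, and a site of $Z_{s+1}\setminus Z_s$
has no neighbour in $I_s$. Writing $\alpha_s$ for the largest size of an
independent subset of $Z_s$, we get
\begin{equation}\label{eq:enter}
 Z_{s+1}\not\subseteq Z_s\quad\Longrightarrow\quad\alpha_{s+1}>|I_s|.
\end{equation}

Let $\alpha_s=k$. Suppose that $|U_i\cap I|=1$ for all $i\in Z_s$ and all
independent $k$-sets $I\subseteq Z_s$. Fix one such $I$. The sets
$C_j=U_j\cap Z_s$, $j\in I$, partition $Z_s$. Replacing $j$ by any $j'\in C_j$
gives another independent $k$-set, whose partition shows that
$U_{j'}\cap Z_s=C_j$. Thus $Z_s$ is a $k$-cluster.

So, if $Z_s$ is not a $k$-cluster, some site of $Z_s$ has at least two
neighbours in some independent $k$-set $I\subseteq Z_s$. If $I$ is served, then
either $\alpha_{s+1}>k$, or $\alpha_{s+1}=k$ and $Z_{s+1}\subsetneq Z_s$.
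Therefore, whenever $\alpha_s=k$, with conditional probability at least
$M^{-M^2}$ we reach a $k$-cluster or a value $\alpha>k$ within $M$ rounds.

On the event $\limsup\alpha_s=k$, the conditional Borel--Cantelli lemma now
gives a round $s$, after the last one with $\alpha>k$, in which $Z_s$ is a
$k$-cluster. That round serves one site of each clique, so no site leaves
$Z_s$. By \eqref{eq:enter} none enters. The same applies to all later rounds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
In the one-sided case we may assume $l=0$. By Proposition~\ref{prop:one},
$v(t)$ together with the site of the latest particle is a finite Markov chain.
By the ergodic theorem, $\xi(t)/t$ converges to a limit determined by the
recurrent class entered.

In the symmetric case, as long as $Z_s$ equals a given $k$-cluster, the rounds
choose independent uniform sites from its cliques. By
Proposition~\ref{prop:sym} and the classical strong law, $\xi_i(t)/t$ tends to
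$1/(k|C|)$ on each final clique $C$, and to $0$ elsewhere.
\end{proof}

\section{Skew interaction}

Throughout this section $1\le l<r$, and
\[
 b=r+1,\qquad d=r-l,\qquad w=l+r+1,\qquad r=Jl+\rho\quad(0\le\rho<l).
\]
Take integers $D\ge1$ and $N\ge(J+2)D$, and put $\eta=D/N$ and $M=Nb-D$. There
will be $D$ waves. We identify configurations on the cycle with $M$-periodic
configurations on $\Z$.

We first build a suitable state from the empty one. Call $x\in\Z$ a
\emph{break} if $\lceil\eta x\rceil>\lceil\eta(x-1)\rceil$. Consecutive breaks
are at least $\lfloor N/D\rfloor\ge J+2$ apart. Let
\[
 c_x=-bx+\lceil\eta x\rceil,\qquad
 a_x=\begin{cases}
 l-\rho&\text{if $x$ is a break},\\
 0&\text{if one of $x+1,\dots,x+J+1$ is a break},\\
 l&\text{otherwise}.
 \end{cases}
\]
The difference $c_{x-1}-c_x$ is $r$ if $x$ is a break, and $b$ otherwise. So
each site occurs exactly once in the following list: $c_x-q$ with $x\in\Z$ and
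$1\le q\le r$, and $c_x$ with $x$ not a break.

\begin{proposition}\label{prop:prep}
Let $\theta_1,\dots,\theta_{d+1}$ be positive integers, and let $\theta_j=0$
for all other $j$. If $\xi(0)=0$, then with positive probability the value of
$v$ after $\sum_j\theta_j$ rounds is $v^*$, where
\[
 v^*_{c_x-q}=\sum_{q-a_x<j\le q}\theta_j\quad(1\le q\le r),\qquad
 v^*_{c_x}=0\quad(x\text{ not a break}).
\]
\end{proposition}

\begin{proof}
Start from the set of all $c_x$ with $x$ not a break. For a break $x$, its
points $c_{x+1}<c_{x-J-1}$ are at distance $(J+1)b+r$. Move the $J$ points
between them so that the gaps, from left to right, become $b+\rho,w,\dots,w$.
Doing this at every break gives an $M$-periodic set $P$ whose gaps have the
form $b+k$ with $0\le k\le l$.

For $j=1,\dots,d+1$ in turn, serve the translate $P_j=P+d+1-j$ for $\theta_j$
rounds. Every neighbourhood contains one or two points of $P_j$. Those with two
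belong to the sites
\[
 c+b-q,\qquad j\le q<j+l-k,
\]
where $c$ and $c+b+k$ are consecutive points of $P$. These sites lie strictly
between $c+d+1-j$ and $c+b$, so they are not in $P_{j'}$ for any $j'\ge j$.
Hence $v=0$ on $P_j$ throughout stage $j$, and (P) applies to every round.

At the end, $v_{c+b-q}=\sum_{q-(l-k)<j\le q}\theta_j$ for $1\le q\le r$, and
$v$ vanishes at all other sites. This is $v^*$.
\end{proof}

Next we write down a timetable for the waves. A \emph{label} is a point
$e=(x,n)\in\Z^2$. Its \emph{site} and its \emph{height} are
\[
 z(e)=-bx-n,\qquad h(e)=n+\eta x .
\]
Its \emph{layer} is $\lceil h(e)\rceil$, and it is \emph{positive} if $h(e)>0$.
Translation by the \emph{period} $(N,-D)$ preserves the height and moves the
site by $-M$. A label $(x,n)$ in layer $q$ has site $c_x-q$. For $q\ge1$ put
\[
 f(x,n)=\sum_{q-a_x<j\le q}\theta_j .
\]
This vanishes for $q>r$. The labels of one site differ by multiples of
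$(-1,b)$, so their heights are spaced by $b-\eta>r$. It follows that
$f(e)=v^*_{z(e)}$ if $e$ is the lowest positive label of its site, and $f(e)=0$
for all other positive labels.

For $e=(x,n)$, let $e^+=(x-1,n+b)$ be the next label of the same site. The $w$
\emph{predecessors} of $e^+$ are
\[
 L_q=(x,n+q)\quad(0\le q\le l),\qquad R_q=(x-1,n+q)\quad(1\le q\le r).
\]
They are lower than $e^+$, and their sites are exactly the elements of
$U_{z(e)}$. Fix $q_0\ge1$, and call a label \emph{late} if its layer is at
least $q_0$. Let $g(e)\le w$ be the number of late predecessors of $e$. It is
zero unless $e$ is late.

For a function $T$ on labels write
\[
 \tau(x,n)=T(x,n)-T(x-1,n),\qquad W(x,n)=T(x-1,n)-T(x+1,n-1).
\]
Define $T$ by setting $T=0$ on non-positive labels and requiring, on positive
ones,
\begin{equation}\label{eq:rec}
 \sum_{i=0}^{d-1}\tau(x,n-i)=f(x,n)+g(x,n)+\sum_{i=d}^{r-1}W(x,n-i).
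\end{equation}
This expresses $T(x,n)$ through values at lower labels. Heights lie in
$N^{-1}\Z$, so $T$ is well defined, integer-valued and periodic. Number the
rounds $s=0,1,\dots$ from the moment when $v^*$ is reached. We call the label
$(x,n)$, and its site, \emph{active} in the rounds of the interval
\[
 A(x,n)=[\,T(x,n),\,T(x-1,n+1)\,).
\]

\begin{proposition}\label{prop:follow}
Suppose that $\tau\ge0$ and $W\ge0$ everywhere, and that
$\tau(e)\ge\max(w,c\gamma^{h(e)})$ for all late $e$, where $c>0$ and
$\gamma>1$. Then $N-D$ sites of the cycle are active in each round. With
positive probability, the process started at $v^*$ serves every active site in
every round, and places only $O(\log s)$ other particles in the first $s$
rounds.
\end{proposition}

\begin{proof}
All comparisons of times below follow from the hypotheses $\tau,W\ge0$, that
is, from
\begin{equation}\label{eq:order}
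 T(x-1,n)\le T(x,n)\le T(x-2,n+1).
\end{equation}

\emph{Step 1: the active sites.} On each diagonal $x+n=\text{const}$, the
intervals $A(x,n)$ partition $[0,\infty)$. If $(x,n)$ is active, the active
label on the next diagonal is $(x+1,n)$ or $(x+2,n-1)$, because
$T(x+2,n-1)\le T(x,n)$ and $T(x-1,n+1)\le T(x,n+1)$. So consecutive active
sites are at distance $b$ or $b+r$. The period shifts the diagonals by $N-D$,
which gives the number of active sites.

\emph{Step 2: the potentials.} A \emph{scenario} is a periodic choice, for each
late label $e=(x,n)$, of a round $\sigma(e)$ with
\begin{equation}\label{eq:window}
 T(x-1,n+1)\le\sigma(e)\le T(x,n+1)-2 .
\end{equation}
In a scenario, every round serves the active sites, and $z(e)$ gets one
\emph{extra} particle in round $\sigma(e)$. We say that $z(e)$ is
\emph{waiting} in rounds $T(x-1,n+1),\dots,\sigma(e)$. Compute $v$ formally
from $v^*$ by \eqref{eq:round}. We claim that at the start of each round:
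\begin{itemize}
\item[(i)] $v\ge0$, and $v=0$ at all active and waiting sites;
\item[(ii)] from some round $s_0$ on, which does not depend on the scenario,
$v>0$ at all other sites.
\end{itemize}

Fix $e=(x,n)$ with $e^+$ positive, put $z=z(e)$, and consider the rounds in
$[T(e),T(e^+))$. Every label with site in $U_z$ is a predecessor of exactly one
label of $z$. By \eqref{eq:order}, the active rounds and the extra particles of
the predecessors of $e^+$ all fall in $[T(e),T(e^+))$. The same holds for each
other label of $z$ and its own interval. So only the predecessors of $e^+$
affect $v_z$ in the rounds considered.

Their active intervals are arranged as follows. The $A(L_q)$ are disjoint, and
so are the $A(R_q)$. The first interval is $A(L_0)=A(e)$, and $A(L_q)$ ends
where $A(R_{q+1})$ begins. For $1\le q\le l$, the interval $A(L_q)$ begins
$W(x-1,n+q+1)$ rounds before the end of $A(R_q)$, and not before its start. For
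$l<q\le r$, the interval $A(R_q)$ is followed by $\tau(x-1,n+q+1)$ rounds with
no active site in $U_z$.

Let $\bar v$ be $v_z$ with the extra particles of these rounds left out. By the
last paragraph, $\bar v$ is non-decreasing until $A(L_l)$ ends and
non-increasing afterwards. By \eqref{eq:rec}, its total change is
\[
 \sum_{q=1}^{l}W(x-1,n+q+1)-\sum_{q=l+1}^{r}\tau(x-1,n+q+1)=-f(e^+)-g(e^+).
\]
There are $g(e^+)$ extra particles. Induction along the labels of $z$ therefore
shows that $v_z=f(e^+)$ at time $T(e)$, and $v_z=0$ at time $T(e^+)$.

If $A(e)$ is non-empty or $e$ is late, then $h(e)>\eta-1$. Hence $h(e^+)>r$ and
$f(e^+)=0$. In the rounds of $[T(e),T(x,n+1))$, the set $U_z$ contains exactly
one active site and gets no extra particle except that of $e$. So $v_z=0$ while
$z$ is active or waiting.

If $g(e^+)=0$, then $v_z=\bar v\ge0$ throughout. Otherwise $e^+$ is late. When
the last $\tau(e^+)$ rounds begin, we then have
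$\bar v=\tau(e^+)-g(e^+)\ge0$. Thus $\bar v\ge0$ up to that moment, and if $e$
is late then $v_z\ge1$ from round $\sigma(e)+1$ up to that moment. In the last
$\tau(e^+)$ rounds, only the extra particle of $R_r$ can still be outstanding.
At the start of such a round $s$, therefore, $v_z$ equals $T(e^+)-s$, less one
if that particle is outstanding. It arrives by round $T(e^+)-2$, so $v_z\ge1$.
This proves (i). It also proves (ii), since modulo the period only finitely
many labels $e$ with $e^+$ positive are not late.

\emph{Step 3: the probability.} While $z=z(x,n)$ is waiting, the labels
$(x+1,n)$ and $(x-1,n+1)$ are active. So $z$ lies between the consecutive
active sites $z-b$ and $z+r$. Since $l<r$, the only relations $j\in U_i$
between distinct active or waiting sites are $z+r\in U_z$, with $z$ waiting.
List the waiting sites first. Then (i) and (P) show that any finite initial
part of any scenario has positive probability.

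Suppose that the process has followed a scenario up to a round $s\ge s_0$. By
(i) and (ii), this round serves every active site. It serves a waiting site $z$
exactly when $z$ is chosen before $z+r$, which has probability $1/2$. It serves
nothing else. So the process continues to follow some scenario unless a waiting
site is missed in all the $\tau(x,n+1)-1$ rounds allowed by \eqref{eq:window}.

Condition on the process following the scenario $\sigma(x,n)=T(x-1,n+1)$ until
the start of round $s_1\ge s_0$. The probability of a later failure is at most
$\sum2^{1-\tau(x,n+1)}$, summed modulo the period over the late labels with
$T(x-1,n+1)\ge s_1$. This is a tail of a convergent series, so it is less than
$1$ for large $s_1$. Finally, $T\ge\tau$, so modulo the period only $O(\log s)$
late labels have $T\le s$.
\end{proof}

It remains to check the hypotheses of Proposition~\ref{prop:follow}. The
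recurrence \eqref{eq:rec} has coefficients of both signs. While the waves are
well separated, however, it is close to a recurrence with positive
coefficients, and we shall see that the latter keeps them separated.

\begin{proposition}\label{prop:key}
Fix $D$ with $\gcd(D,d)=1$. Let $\Lambda=\lfloor N^{1/(d+2)}\rfloor$, and take
$\theta_j=\Lambda^j$ for $1\le j\le d+1$ and $q_0=d+1$. If $N$ is large enough,
the hypotheses of Proposition~\ref{prop:follow} hold, and in all layers
$q\ge2$
\begin{equation}\label{eq:sep}
 T(x,n-1)+\tau(x,n)=O\bigl(T(x,n)/\Lambda\bigr).
\end{equation}
Here and in the proof, implied constants depend only on $l$, $r$ and $D$.
\end{proposition}

\begin{proof}
For $e=(x,n)$ in layer $q$, write $e_i=(x,n-i)$ and
\[
 S(e)=\begin{cases}T(e)+\Lambda^{d+1},&q\ge1,\\ \Lambda^{d+q},&q\le0,\end{cases}
 \qquad
 \chi(e)=\begin{cases}0,&a_x=0\text{ and }q\le d,\\ 1,&\text{otherwise.}\end{cases}
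\]
We prove by induction on the height that
\begin{equation}\label{eq:ind}
 0\le\tau(e)\le2\chi(e)S(e_d),\qquad S(e)\ge\tfrac12\Lambda S(e_1).
\end{equation}
This is clear for non-positive labels.

We first note two facts. In layer $1$ we have $\tau=f=\chi\Lambda$. A row
$n=\text{const}$ meets this layer in the values of $x$ from one break to just
before the next, and $a_x=0$ only for the last $J+1$ of them. So the sum of
$\tau$ over this part of the row is at least
$(N/D-J-2)\Lambda\ge\Lambda^{d+2}$. As long as $\tau\ge0$, it follows that
\begin{equation}\label{eq:big}
 T(e)\ge\Lambda^{d+2}\quad\text{if $q\ge2$, or if $q=1$ and $a_x=0$.}
\end{equation}
Secondly, if \eqref{eq:ind} holds up to the height of $e$, then
\begin{equation}\label{eq:W}
 \tau(e)\le4S(e)/\Lambda,\qquad W(e)=T(e)+O\bigl(S(e)/\Lambda\bigr).
\end{equation}
The first bound is immediate. For the second, $W(e)=T(e)-\tau(e)-T(e')$ with
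$e'=(x+1,n-1)$. Either $T(e')=0$, or $e'$ and $e$ are positive and
\[
 T(e')=T(e_1)+\tau(e')\le\frac{2S(e)}\Lambda
 +\frac{4\bigl(T(e')+\Lambda^{d+1}\bigr)}\Lambda .
\]
As $\Lambda^{d+1}\le S(e)$, this gives $T(e')=O(S(e)/\Lambda)$.

Now fix a positive $h_0\in N^{-1}\Z$, and assume \eqref{eq:ind} at all heights
below $h_0$.

\emph{Step 1: an approximate recurrence.} We show that, for $0<h(e)\le h_0$,
\begin{equation}\label{eq:approx}
 \tau(e)=\chi(e)S(e_d)\bigl(1+O(1/\Lambda)\bigr).
\end{equation}
If $q\le d$, then $g$ and the terms $W$ in \eqref{eq:rec} vanish. Moreover
$f(e)=\chi(e)\Lambda^q(1+O(1/\Lambda))$, and
$0\le\tau(e_i)\le2\chi(e)\Lambda^{q-i}$ for $i\ge1$. Since $S(e_d)=\Lambda^q$,
we obtain \eqref{eq:approx}.

If $q>d$, then $S(e_d)\ge\Lambda^{d+1}$. By \eqref{eq:ind} and \eqref{eq:W},
the terms $g(e)$, $\tau(e_i)$ with $i\ge1$, and $W(e_i)$ with $i>d$ are all
$O(S(e_d)/\Lambda)$. Applying \eqref{eq:W} to $e_d$, we get
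\[
 \tau(e)=S(e_d)+\bigl(f(e)-\Lambda^{d+1}\bigr)+O\bigl(S(e_d)/\Lambda\bigr).
\]
If $q=d+1$ and $a_x>0$, the middle term is $O(\Lambda^d)$. Otherwise it is
$O(\Lambda^{d+1})$, and $S(e_d)\ge\Lambda^{d+2}$ by \eqref{eq:big}. This proves
\eqref{eq:approx}, with a constant independent of $h_0$. The first half of
\eqref{eq:ind} at height $h_0$ follows.

\emph{Step 2: low layers.} Choose $C$ so that the ratio of any two error
factors in \eqref{eq:approx} is at least $1-C/\Lambda$. We claim that, for
$0<h(e)\le h_0$,
\[
 S(e)\ge\Lambda(1-C/\Lambda)^qS(e_1).
\]
This is clear for $q=1$. For $q\ge2$, compare
\[
 S(e)=\Lambda^{d+1}+\sum_{y\le x}\tau(y,n)\quad\text{with}\quad
 S(e_1)=\Lambda^{d+1}+\sum_{y\le x}\tau(y,n-1).
\]
The $y$ with $(y,n)$ in layer $1$ contribute at least
$\Lambda\cdot\Lambda^{d+1}$ to the first sum, and nothing to the second. For
each larger $y\le x$ we have $\chi(y,n)\ge\chi(y,n-1)$. So \eqref{eq:approx}
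and induction on $q$ give $\tau(y,n)\ge\Lambda(1-C/\Lambda)^q\tau(y,n-1)$. This
proves the claim, and completes the induction step when
$\lceil h_0\rceil\le\Lambda/(2C)$.

\emph{Step 3: high layers.} Let $\lambda>1$ solve
$\lambda^{-\eta}+\lambda^{-d}=1$, and put $\eps=\lambda^{-d}$. For large $N$ we
have $N^{-\eta}+N^{-d}<1$, so $\lambda<N$. From $\eps=1-\lambda^{-\eta}$ we
obtain in turn
\[
 \eps\le\eta\log N,\qquad\lambda\ge2\Lambda,\qquad\eps\ge\eta .
\]
Put $X=S\lambda^{-h}$. By \eqref{eq:approx}, at heights in $(d,h_0]$,
\begin{equation}\label{eq:harm}
 X(x,n)=(1-\eps)X(x-1,n)+\eps\bigl(1+O(1/\Lambda)\bigr)X(x,n-d).
\end{equation}
Consider the random walk on labels which steps by $(-1,0)$ with probability
$1-\eps$ and by $(0,-d)$ with probability $\eps$. Let $H\ge d$, and let
$\zeta_e$ be the first label of height at most $H$ visited by the walk from
$e$. Put $Q=\sqrt\Lambda$. If $H<h(e)\le\min(H+Q,h_0)$, the walk makes at most
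$Q+1$ vertical steps before stopping. Iterating \eqref{eq:harm} then gives
\begin{equation}\label{eq:mean}
 X(e)=(1+o(1))\,\mathbb E X(\zeta_e).
\end{equation}
Here and below $o(1)$ refers to $N\to\infty$, uniformly in $e$, $H$ and $h_0$.

Let $e=(x,n)$ and $e'=(x',n')$ have heights in $(H+Q-d-1,H+Q]$. We show that
$\zeta_e$ and $\zeta_{e'}$ can be coupled to agree modulo the period with
probability $1-o(1)$. Since $\gcd(D,d)=1$, we may shift $e'$ by periods so that
$n'=n+kd$ with $0\le k<D$. Then $x'-x=O(N)$.

Put $\nu=\lfloor\sqrt Q\rfloor$. The unstopped walks enter row $n-\nu d$ at
positions distributed as $x-Y$ and $x'-Y'-Y$. Here $Y$ and $Y'$ are independent
sums of $\nu$ and $k$ independent geometric variables of mean
$(1-\eps)/\eps\le N$. The characteristic function of one such variable has
modulus at most $(1+c\phi^2/\eps^2)^{-1/2}$ for $|\phi|\le\pi$, with an
absolute constant $c>0$. Fourier inversion gives
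$\max_y\mathbb P(Y=y)=O(\eps/\sqrt\nu)$. The negative binomial law of $Y$ is
unimodal, so shifting it by $j$ changes it by $O(|j|\eps/\sqrt\nu)$ in total
variation. The laws of the two entry points are therefore at distance
\[
 O\bigl(N\eps/\sqrt\nu\bigr)=O\bigl(\Lambda^{-1/8}\log N\bigr)=o(1).
\]
As $\eta\le\eps$, each walk loses expected height $O(\nu)$ before entry. By
Markov's inequality, it has been stopped by then with probability
$O(\nu/Q)=o(1)$. Coupling the entry points, and using the same steps
afterwards, proves the assertion.

Let $\Omega(H)$ be the ratio of the largest to the smallest value of $X$ at
heights in $(H-d-1,H]$. The coupling succeeds with probability at least $3/4$,
so \eqref{eq:mean} yields
\[
 \Omega(H+Q)\le(1+o(1))\Bigl(1+\frac{\Omega(H)-1}4\Bigr)
 \le1+\frac{\Omega(H)}2\qquad(d\le H\le h_0-Q).
\]
In layers $0,\dots,d$ we have $1\le S\le N^{O(1)}$, and $\lambda<N$. So
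\eqref{eq:mean}, with stopping height $d$, gives $\Omega(H)\le N^{O(1)}$ for
$d\le H\le\min(d+Q,h_0)$. If $\lceil h_0\rceil>\Lambda/(2C)$, we conclude that
\[
 \Omega(h_0)\le2+N^{O(1)}2^{-\lfloor(h_0-d)/Q\rfloor}\le3 .
\]
Thus $S(e)/S(e_1)\ge\lambda/3\ge\Lambda/2$ at height $h_0$. The induction is
complete.

\emph{Step 4: conclusion.} We have shown that $\tau\ge0$. If $(x+1,n-1)$ is not
positive, then $W(e)=T(x-1,n)\ge0$. Otherwise $h(e)>1-\eta$, so either $q\ge2$,
or $q=1$ and $x+1$ is a break. Then \eqref{eq:big} gives $T(e)\ge S(e)/2$, and
\eqref{eq:W} gives $W(e)>0$. For late $e$, \eqref{eq:approx} and \eqref{eq:ind}
give $\tau(e)\ge\frac12\Lambda^{d+1}(\Lambda/2)^{q-d-1}$, which is the required
growth. Finally, \eqref{eq:sep} follows from \eqref{eq:ind}, \eqref{eq:big} and
\eqref{eq:W}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:skew}]
Put $k=\gcd(l+1,r+1,M')$, and suppose first that $k=1$. A prime dividing both
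$b$ and $d$ divides $l+1=b-d$, and so does not divide $M'$. By the Chinese
remainder theorem, there is $1\le D\le bd$ with $D\equiv-M'\pmod b$ and
$\gcd(D,d)=1$. Write $M'=Nb-D$. If $M_0$ is large,
Proposition~\ref{prop:key} applies.

Once the $\theta_j$ and $q_0$ are chosen, $T$ depends on $N$ and $D$ only
through $\eta$. We may therefore apply Propositions~\ref{prop:prep}
and~\ref{prop:follow} on the cycle of length $M$, with the same $T$ and with
$N$ and $D$ multiplied by $M/M'$. On the resulting event of positive
probability, round $s$ starts at a time $t$ with
\[
 m(t)\sim s,\qquad\frac tM\sim\frac{N-D}{Nb-D}\,s\qquad(s\to\infty).
\]
The last fraction is $1/b+O(1/N)$. Fix a site $i$, and let $e=(x,n)$ run
upwards through its labels. By \eqref{eq:sep} and Step~2 of the proof of
Proposition~\ref{prop:follow}, the following hold for all sufficiently high
$e$.
\begin{itemize}
\item At $s=T(x-1,n+1)$ we have $\xi_i\ge s-T(x,n)=(1-O(1/\Lambda))s$.
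\item At $s=T(x-2,n+2)$ we have
$v_i\ge W(x-1,n+2)=s-T(x,n+1)=(1-O(1/\Lambda))s$.
\item At $s=T(x-1,n+b)$ we have $v_i=0$ and
$\xi_i\le T(x-1,n+1)+o(s)=O(s/\Lambda)$.
\end{itemize}
For large $M_0$ this gives \eqref{eq:osc} at every site.

Now let $k>1$. By \eqref{eq:arith}, $k$ is a proper divisor of $l+1$. So
$l'=(l+1)/k-1$ and $r'=(r+1)/k-1$ satisfy $1\le l'<r'$. The case just proved
applies to $(l',r')$ on the cycle of length $M/k$, with the divisor $M'/k$ and
with $\delta/k$ in place of $\delta$.

Identify site $y$ of this smaller cycle with site $ky$ of the original one.
While all particles are at multiples of $k$, the potential $u_{ky}$ equals the
potential of $y$ in the smaller model, and
\[
 u_i=u_{ky}+\xi_{ky+r+1}\qquad(ky<i<ky+k).
\]
Hence every finite path of the smaller process is possible for the original
one. Once all multiples of $k$ are occupied, no other site can have minimal
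potential, and the two processes have the same law from then on.

On the event \eqref{eq:osc}, the smaller process eventually occupies all its
sites. So it has a finite path to a fully occupied configuration from which
that event has positive probability. Following this path in the original
process, and multiplying the bounds on $(M/k)\xi_i/t$ by $k$, gives
\eqref{eq:osc} at all multiples of $k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:four}]
Here $l=d=1$ and $r=J=2$. Take $D=1$, $N=K+1\ge J+2$ and
$\theta_1=\theta_2=1$. Modulo the period, labels are indexed by the integer
$k=x+Nn$. We have $W_k=\tau_{k-1}+\dots+\tau_{k-K+1}$, and \eqref{eq:rec}
becomes
\[
 \tau_k=f_k+g_k+\sum_{j=K+2}^{2K}\tau_{k-j}\qquad(k\ge1).
\]
So $\tau\ge0$ and $W\ge0$.

We use the renewal theorem \citep[Section~XIII.10]{Feller}. It states that if
$y_k=\phi_k+\sum_{j\ge1}p_jy_{k-j}$ for $k\ge1$, where $y_k=0$ for $k\le0$, the
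sequence $\phi\ge0$ is summable, and $(p_j)$ is an aperiodic probability
distribution, then $y_k\to\sum\phi_k/\sum jp_j$. Take $y_k=\mu^{-k}\tau_k$, and
$p_j=\mu^{-j}$ for $K+2\le j\le2K$. This distribution is aperiodic because
$K\ge3$. Since $f+g$ is bounded and $f_1=1$, we get $\tau_k\sim c\mu^k$ with
$c>0$.

The same conclusion holds with $g$ replaced by $0$. Choose $q_0$ so that this
smaller solution is at least $w=4$ in all layers $q\ge q_0$. Then
Propositions~\ref{prop:prep} and~\ref{prop:follow} apply, and
$T_k\sim c'\mu^k$ with $c'>0$.

On the resulting event, round $s$ starts at time $t\sim Ks$. Label $k$ is
active during $[T_k,T_{k+K})$, and the next label of its site $i$ is $k+M$. So
in the rounds from $T_{k+K}$ to $T_{k+M}$,
\[
 \xi_i\sim c'\mu^k\,\frac{\mu^K-1}{1-\mu^{-M}} .
\]
Up to $o(1)$, the ratio $\xi_i/s$ increases while $i$ is active and decreases
otherwise. Its upper and lower limits are thus attained along $s=T_{k+K}$ and
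$s=T_{k+M}$ respectively, which gives the stated values.
\end{proof}

\section{Appendix}

We check that convergence has positive probability when $1\le l<r$, $r+1$
divides $M$, and $\xi(0)=0$. Run the $d+1$ stages in the proof of
Proposition~\ref{prop:prep} with $P=b\Z$ and $\theta_1=\dots=\theta_{d+1}=1$.
At the end $v=0$ on $P$, while
\[
 v_{c+b-q}=\sum_{q-l<j\le q}\theta_j>0\qquad(c\in P,\ 1\le q\le r).
\]
Every neighbourhood meets $P$, and no point of $P$ lies in the neighbourhood of
another. By \eqref{eq:round}, every later round serves exactly $P$. So
$\xi(t)/t$ converges to the uniform distribution on the multiples of $r+1$. For
those $M$ which also satisfy \eqref{eq:arith}, the probability that $\xi(t)/t$
converges therefore lies strictly between $0$ and $1$.

\end{document}
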